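# The Price of Asynchrony: A Sharp Threshold for Learning Guidance in Coupled Hierarchical Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hierarchical multi-agent learners often let the tactical layer take many steps between strategic updates. Existing theory shows that this leads to stationary points. This paper asks how the separation changes the quality of the point reached. We study a coupled hierarchy in which a planner must convey one of $n$ tasks with about $\kappa n$ guidance symbols that have no prior meaning. Both layers use exact exponentiated policy gradients, and the planner starts from Gaussian logits. We determine the final success probability as $n\to\infty$. Let $d$ be the ratio of tactical to strategic learning speed, measured in an explicit unit of order $n^{1-o(1)}$. The limit is given by a nonlinear delay equation, and it equals one if and only if $\kappa\ge e^{d/2}$. Synchronous learning is asymptotically optimal, while strong separation permanently lowers the value to $1-e^{-\kappa}$. The step-size schedule proposed for the CHMAS framework gives this lower value for every fixed choice of its constants.

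## I. INTRODUCTION

Hierarchical multi-agent reinforcement learning divides control between a planner with global information and agents that act on its guidance. Each layer is part of the other's environment, so training them together is a non-stationary problem. The usual remedy is to separate their timescales [2]. In the CHMAS framework of Wang, Xu, Zhang and Ren [1], the tactical agents learn for $N_f$ episodes between strategic updates, and their reward is returned to the planner with weight $\lambda$. The analysis in [1] bounds gradient norms, and a large $N_f$ helps by reducing the bias of the strategic gradient.

A gradient bound does not say which stationary point is selected. This matters when the meaning of the guidance must itself be learned. Suppose the agents begin to associate a symbol with a task. The planner needs time to concentrate on that symbol, and meanwhile fast agents may attach further symbols to the same task. Other tasks can then be left without any. We ask how large $N_f$ can be before this causes a loss, and how large the loss is.

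The underlying one-step problem is the signaling game of Lewis [3]. Replicator dynamics can reach inefficient codes from a set of initial conditions of positive measure [4], [5], and urn reinforcement reaches them with positive probability [6]. Mirror ascent converges locally to strict separating equilibria [7]. These results do not give the value reached from a typical initialization in a large game. Unequal speeds of sender and receiver have been considered in evolutionary models [8]. Rita et al. [9] found experimentally that relatively fast neural listeners lead to worse languages.

The closest work in method is that of Yarotsky, Golikov and Gusev [10], who reduce a diagonal tensor gradient flow with vanishing initialization to greedy matching. Fluid limits of greedy matching are classical [11], [12]. The process that arises here differs in that one side blocks only after a delay, and this delay produces the threshold.

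The paper makes three contributions. First, we compute the limiting value of the infinite training run, from synchronous learning to complete separation. Second, we locate the onset of loss exactly, using a symmetry of the limit equation. Third, we show that the schedule of [1] attains only $1-1/e$ when there are as many symbols as tasks, although a perfect code exists. To our knowledge, no such law relating learning speeds to the final value was known, for hierarchical learning or for signaling games.

## II. PRELIMINARIES

### A. The Coupled Hierarchy

In CHMAS, a strategic policy observes the complete state and issues guidance every $T$ steps. Each of $N$ tactical agents acts on an observation formed from local states and the guidance. Agent $i$ maximizes its own expected reward. The planner maximizes a global reward plus $\lambda$ times the sum of the tactical rewards. Each layer differentiates its objective with the other layer held fixed.

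### B. Notation and Standard Facts

Write $L=\log n$ and $\delta=1/L$. Asymptotic notation refers to $n\to\infty$, and estimates involving $n$ are asserted for large $n$. An *entry* $e=(s,m)$ of an $n\times M$ matrix lies in row $s$ and column $m$. Distinct entries are *neighbors* if they share a row or a column.

We use two standard facts.

- The hazard rate of the standard Gaussian is increasing, and at $x>0$ it lies in $[x,x+1/x]$.
- Kamke's comparison principle [13]: let $F=(F_1,F_2)$ be locally Lipschitz on the positive quadrant, with $F_1$ nondecreasing in the second variable and $F_2$ in the first. If continuous, piecewise $C^1$ curves satisfy $\dot\phi\le F(\phi)$, $\dot\psi\ge F(\psi)$ and $\phi(0)\le\psi(0)$ coordinatewise, then $\phi\le\psi$ while both are defined.

## III. PROBLEM FORMULATION

**Definition 1 (Guidance problem).** An episode has one step. A task $s$ is uniform on $\{1,\dots,n\}$. The planner sees $s$ and broadcasts a symbol $m\in\{1,\dots,M\}$ with probability $P_{sm}$. Each agent sees only $m$, names a task, and receives reward one if it names $s$ and zero otherwise.

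This is a CHMAS instance with $T=1$, zero global reward and $\lambda>0$. The task is stored in a coordinate of each local state that the observation map discards.

If an agent names $s$ on seeing $m$ with probability $Q_{sm}$, its objective is
$$J(P,Q)=\frac1n\sum_{s,m}P_{sm}Q_{sm}.$$
The rows of $P$ and the columns of $Q$ sum to one. Our agents start identically and therefore keep identical policies, so the strategic objective is $\lambda NJ$.

**Remark 1.** The two objectives are perfectly aligned. The solution of the bi-level problem of [1] is the team optimum $J=\min\{1,M/n\}$. Any further loss is caused by learning.

## IV. ASYNCHRONOUS LEARNING ALGORITHM

We use the alternating protocol of [1] with tabular policies and exact gradients. Each layer takes exponentiated-gradient steps [14], that is, gradient steps with a Kullback–Leibler proximal term. Let $P$ be the row-wise softmax of logits $u$, and $Q$ the column-wise softmax of logits $v$.

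> **Algorithm 1: Asynchronous exponentiated policy gradient**
>
> For epochs $k=1,2,\dots$:
> 1. *Tactical phase.* Repeat $N_f$ times: $v\leftarrow v+\eta^{\rm tac}\,\nabla_QJ(P,Q)$.
> 2. *Strategic update.* $u\leftarrow u+\eta_k^{\rm str}\lambda N\,\nabla_PJ(P,Q)$.

Since $J$ is bilinear, one epoch is
$$v^k=v^{k-1}+bP^{k-1},\qquad u^k=u^{k-1}+a_kQ^k, \tag{1}$$
where
$$b=\frac{N_f\eta^{\rm tac}}n,\qquad a_k=\frac{\lambda N\eta^{\rm str}_k}{n}.$$
Tilting a distribution exponentially by a function does not decrease the mean of that function. Hence $J_k=J(P^k,Q^k)$ is nondecreasing and has a limit $J_\infty$. An upper bound on $J_\infty$ therefore holds at every training horizon.

## V. CONVERGENCE ANALYSIS

### A. Assumptions and Main Results

**Assumption 1 (Initialization).** $M/n\to\kappa\in(0,\infty)$. The agents start from $v^0=0$. The planner starts from $u_e^0=\sigma G_e$, where $\sigma>0$ is fixed and the $G_e$ are independent standard Gaussians.

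Define $g\sim\sqrt{2L}$ by $\Pr(G_e>g)=1/n$, and put
$$P_*=\frac{e^{\sigma g-\sigma^2/2}}{M},\qquad r_c=\frac{\sigma}{gP_*}=n\,e^{-(\sigma+o(1))\sqrt{2L}}.$$
Note that $P_*=n^{-1+o(1)}$, and that $nP_*$ grows faster than every power of $L$.

**Assumption 2 (Separation).** The strategic step $a_k=a$ does not depend on $k$. The steps may depend on $n$, and they satisfy $0<a\le b\le1/L$. Their ratio
$$r=\frac ba=\frac{N_f\eta^{\rm tac}}{\lambda N\eta^{\rm str}}$$
satisfies $r/r_c\to d\in[0,\infty]$.

**Remark 2.** With fixed step sizes, this allows $N_f$ up to order $n/L$, which is far beyond $r_c$. Every bounded ratio $r\ge1$ has $d=0$.

Put $\theta=e^{-d}$ and consider the system
$$x'(z)=-x(z)y(z),\qquad y'(z)=-y(z)\,x(\theta z),\qquad x(0)=1,\quad y(0)=\kappa. \tag{2}$$
We show below that it has a unique solution. Define $\Phi(\kappa,d)=1-x(\infty)$.

**Theorem 1 (Limiting value).** Under Assumptions 1 and 2,
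$$J_\infty\to\Phi(\kappa,d)\quad\text{in probability}.$$
If $d<\infty$, the value is gained abruptly at the deterministic time $\tau_*$ defined after (8). For every fixed $\zeta\in(0,1)$, we have $J_{\lfloor(1-\zeta)\tau_*\rfloor}\to0$ and $J_{\lceil(1+\zeta)\tau_*\rceil}\to\Phi(\kappa,d)$ in probability.

**Theorem 2 (Sharp threshold).**
$$\Phi(\kappa,d)=1\quad\Longleftrightarrow\quad\kappa\ge e^{d/2}.$$
Moreover, $\Phi(\kappa,d)$ equals the optimum $\min\{1,\kappa\}$ for $d\le\max\{0,2\log\kappa\}$. Beyond that point it is strictly decreasing in $d$, and $\Phi(\kappa,\infty)=1-e^{-\kappa}$.

**Theorem 3 (The CHMAS schedule).** Let Assumption 1 hold. Take the schedule of [1, Theorem 1],
$$\eta_k^{\rm str}=\alpha/\sqrt k,\qquad\eta^{\rm tac}=\beta/\sqrt K,\qquad N_f=c\sqrt K,$$
with any positive $\alpha,\beta,c,\lambda,N$ independent of $n$. Then (1) does not depend on the horizon $K$, and $J_\infty\to1-e^{-\kappa}$ in probability.

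### B. The Limit Equation

*Proof of Theorem 2.* **Existence and monotonicity.** Eliminating $y$ turns (2) into $x=\mathcal T_\theta x$, where
$$(\mathcal T_\theta x)(z)=\exp\Big(-\kappa\int_0^z e^{-\int_0^t x(\theta t')\,dt'}dt\Big).$$
For continuous functions with values in $[0,1]$,
$$|\mathcal T_\theta x-\mathcal T_\theta\hat x|(z)\le\kappa z\int_0^z\sup_{[0,t]}|x-\hat x|\,dt.$$
Picard iteration therefore converges locally uniformly to a unique solution. Both $x$ and $y$ are positive and strictly decreasing. The first equation of (2) gives
$$x(\infty)=\exp\Big(-\int_0^\infty y\Big),\qquad x(\infty)\,y(\infty)=0. \tag{3}$$

The map $\mathcal T_\theta$ preserves order. If $\theta<\theta'$, then $\mathcal T_\theta x\ge\mathcal T_{\theta'}x$ for nonincreasing $x$. Iterating from the constant $1$ gives $x_\theta\ge x_{\theta'}$. For $z>0$ it follows that $x_\theta(\theta z)>x_{\theta'}(\theta'z)$, and hence $y_\theta(z)<y_{\theta'}(z)$. By (3), $x_\theta(\infty)>x_{\theta'}(\infty)$ whenever $x_\theta(\infty)>0$.

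**Endpoints.** If $d=0$, then $x-y$ is constant, and (3) gives $\Phi=\min\{1,\kappa\}$. If $d=\infty$, then $y=\kappa e^{-z}$ and $\Phi=1-e^{-\kappa}$.

**A symmetry.** Let $d<\infty$, $\rho=e^{-d/2}$ and $\tilde y(z)=\rho\,y(z/\rho)$. Then (2) becomes
$$x'(z)=-\rho^{-1}x(z)\tilde y(\rho z),\qquad \tilde y'(z)=-\rho^{-1}\tilde y(z)x(\rho z),$$
with $x(0)=1$ and $\tilde y(0)=\mu:=\kappa\rho$. These equations are symmetric in $x$ and $\tilde y$. The ratio $H=\tilde y/x$ satisfies
$$(\log H)'(z)=\rho^{-1}x(\rho z)\big(H(\rho z)-1\big).$$
If $\mu\ne1$, then $H$ moves away from $1$ until it first hits $1$, so it never hits $1$. Thus $H$ increases if $\mu>1$ and decreases if $\mu<1$. If $\mu=1$, symmetry and uniqueness give $H\equiv1$.

**The two phases.** If $\mu\ge1$, then $\tilde y(\rho z)\ge\tilde y(z)\ge x(z)$. Hence $x'\le-x^2$ and $x(\infty)=0$.

If $\mu<1$, then
$$(1/\tilde y)'=\frac{x(\rho z)}{\rho\,\tilde y(z)}\ge\frac1H\ge1,$$
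so $\tilde y\le1/z$. Also $H\le\mu$ gives $(\log H)'\le(1-\mu)(\log\tilde y)'$. Hence $H=O(z^{\mu-1})$ as $z\to\infty$. Inserting this in the last display gives $\tilde y=O(z^{\mu-2})$. So $y$ is integrable, and $x(\infty)>0$ by (3).

This proves the equivalence. The remaining claims follow from the endpoints and the strict monotonicity. ∎

### C. Locked Symbols

Say that an entry $e=(s,m)$ *locks* if $Q_e^k\to1$. Symbol $m$ is then decoded as task $s$ in the limit. The next two lemmas are deterministic.

**Lemma 1 (Locking).** Fix an epoch $k_0$, an entry $e$ and $\gamma\in(0,1]$. Suppose $a_k\le\bar a$ for all $k$. Put $\pi=P_e^{k_0}$ and $\omega=(1-Q_e^{k_0})/Q_e^{k_0}$. Assume that $P_f^{k_0}\le(1-\gamma)\pi$ for every other entry $f$ in the column of $e$, and that
$$\bar a\,\omega\le b\gamma^2\pi/8.$$
Then $Q_e^k$ increases to $1$ for $k\ge k_0$. Moreover $P_e^k\ge\pi/2$ for these $k$, and $\sum_{k>k_0}a_k(1-Q_e^k)\le\gamma/4$.

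*Proof.* Let $E_k=\sum_{k_0<j\le k}a_j(1-Q_e^j)$. In epoch $j$, each row normalizer is multiplied by a factor in $[1,e^{a_j}]$. Also $Q_f^j\le1-Q_e^j$. Therefore
$$P_e^k\ge\pi e^{-E_k},\qquad P_f^k\le(1-\gamma)\pi e^{E_k}.$$
Suppose $E_k\le\gamma/4$, as holds at $k_0$. For $k_0\le j\le k$ we then have $P_e^j\ge(1-\gamma/4)\pi$ and $P_f^j\le(1-3\gamma/4)\pi$. By (1), the odds $(1-Q_e)/Q_e$ are multiplied by at most $e^{-b\gamma\pi/2}$ in each epoch from $k_0+1$ to $k+1$. Hence
$$E_{k+1}\le\bar a\omega\sum_{j\ge1}e^{-jb\gamma\pi/2}\le\frac{2\bar a\omega}{b\gamma\pi}\le\frac\gamma4.$$
Induction gives all the claims. ∎

**Lemma 2 (Value).** Suppose $\sum_ka_k=\infty$. If $C$ entries lock and they occupy $D$ distinct rows, then
$$D\le nJ_\infty\le D+M-C.$$

*Proof.* Let $R_s^k=\sum_mP_{sm}^kQ_{sm}^k\le1$, so that $nJ_k=\sum_sR_s^k$. The $D$ rows contribute at most $D$. The other rows contribute at most their total $Q$-mass. The locked entries lie in distinct columns, so this mass has upper limit at most $M-C$.

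For the lower bound, convexity of $t\mapsto\log\sum_mP_{sm}^{k-1}e^{tQ_{sm}^k}$ shows that its value at $a_k$ is at most $a_kR_s^k$. Hence, for any entry $e$ in row $s$,
$$\sum_{k_1<k\le k_2}a_k(Q_e^k-R_s^k)\le\log\frac{P_e^{k_2}}{P_e^{k_1}}\le\log\frac1{P_e^{k_1}}. \tag{4}$$
Sum (4) over one locked entry from each of the $D$ rows. Divide by the sum of the steps and let $k_2\to\infty$. ∎

### D. The Initialization and the CHMAS Schedule

Let $F_G$ be the standard Gaussian distribution function. Give each entry the *mark* $z_e=-n\log F_G(G_e)$. The marks are independent exponentials of rate $1/n$, and small marks correspond to large logits.

**Lemma 3.** The following hold on an event of probability tending to one.

(i) Every row and every column has at most $e^{L^{0.6}}$ entries with $P_e^0>L^{-3}P_*$, and at most $e^{L^{0.3}}$ entries with $P_e^0>(1-L^{-1/4})P_*$.

(ii) Fix $0<\Delta<Z$. Uniformly over entries with $z_e\in[\Delta,Z]$,
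$$P_e^0=P_*\Big(1-\frac{\sigma(\log z_e+o(1))}{g}\Big).$$
For such $e$, every $f$ with $z_f\ge e^\Delta z_e$ satisfies $P_f^0\le\big(1-\frac{\sigma\Delta}{2g}\big)P_e^0$.

*Proof.* The average of $e^{\sigma G_e}$ over a row has mean $e^{\sigma^2/2}$ and eighth central moment $O(n^{-4})$. By Markov's inequality and a union bound, with probability $1-O(1/n)$ all entries satisfy
$$P_e^0=P_*e^{\sigma(G_e-g)}\big(1+O(n^{-1/4})\big).$$
The hazard bounds give $G_e=g-(\log z_e+o(1))/g$ for marks in any fixed compact subset of $(0,\infty)$. Since $G_e$ decreases with $z_e$, (ii) follows.

They also give $\Pr(G_e>g-t)\le e^{(g+1)t}/n$ for $t\ge0$. Take $t=4\sigma^{-1}\log L$ and $t=2\sigma^{-1}L^{-1/4}$. The counts in (i) are then bounded by binomials with means at most $e^{O(\sqrt L\log L)}$ and $e^{O(L^{1/4})}$. A binomial with mean $\mu$ reaches $j$ with probability at most $(e\mu/j)^j$. A union bound proves (i). ∎

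*Proof of Theorem 3.* Here $b=\beta c/n$ and $a_k=a_1/\sqrt k$, with $a_1=\lambda N\alpha/n$. Let $k_0=\lceil L^3/(bP_*)\rceil$. Then
$$\sum_{k\le k_0}a_k\le2a_1\sqrt{k_0}=O\Big(\sqrt{L^3/(nP_*)}\Big)=o(\delta).$$
Thus $P_e^k=(1+o(\delta))P_e^0$ for all entries and all $k\le k_0$.

Fix $\Delta\in(0,1)$. Call a column *regular* if its smallest mark lies in $[\Delta,1/\Delta]$ and its other marks are at least $e^\Delta$ times as large. The smallest mark and the next spacing are independent exponentials of rates $1$ and $1-1/n$. So a column is irregular with probability at most $\Delta+e^{-1/\Delta}+e^\Delta-1=O(\Delta)$.

Let $e$ have the smallest mark in a regular column. By Lemma 3, for $k\le k_0$ we have $P_e^k\ge P_*/2$, and $P_f^k\le(1-\delta)P_e^k$ for the other entries of the column. Hence $v_e^{k_0}-v_f^{k_0}\ge L^2/2$ and $\omega\le ne^{-L^2/2}$. Since $a_1/b$ is constant, Lemma 1 applies with $\gamma=\delta$, and $e$ locks.

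The rows holding the $M$ column minima are independent and uniform. The fraction of rows they occupy has mean $1-(1-1/n)^M$, and it concentrates by the bounded differences inequality. Apply Lemma 2 and let $\Delta\to0$. ∎

### E. A Delayed Greedy Process

Assumption 2 is in force from now on. Process the entries in increasing order of their marks. An entry $e$ is

- *column-blocked* if an earlier entry of its column was accepted;
- *row-blocked* if an entry $f$ of its row with $z_f<\theta z_e$ was accepted;
- *accepted* if it is neither.

Let $nX_n(z)$ and $nY_n(z)$ count the rows and the columns, respectively, that have no accepted entry of mark at most $z$.

We will show that accepted entries lock, apart from those affected by near ties. Fix $0<\Delta<1<Z$. An entry $e$ with $z_e\le Z$ is *ambiguous* if $z_e<\Delta$, or if some neighbor $f$ has
$$|\log(z_e/z_f)|\le\Delta\quad\text{or}\quad|\log(z_e/z_f)-d|\le\Delta.$$
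The last condition is void when $d=\infty$.

An entry $e$ with $z_e\le Z$ is *clean* if no chain $e=e_0,\dots,e_j$, $j\ge0$, of successive neighbors with decreasing marks ends in an ambiguous entry. Every earlier neighbor of a clean entry is clean. Let $nU_n$ count the entries of mark at most $Z$ that are not clean.

**Lemma 4.** $(X_n(Z),Y_n(Z))\to(x(Z),y(Z))$ in probability. Also $\mathbb EU_n\le C_{Z,\kappa}\Delta$, with a constant depending only on $Z$ and $\kappa$.

*Proof.* We use the differential equation method [11]. Reveal the marks in increasing order. At level $z$, consider an entry whose column has no accepted entry and whose row has none of mark below $\theta z$. Its mark has not yet appeared, since otherwise it would have been accepted.

Unrevealed marks appear at rate $1/n$. Hence $nY_n$ drops by one at rate $nY_n(z)X_n(\theta z)$, and $nX_n$ drops by one at rate $nY_n(z)X_n(z)$. So $(X_n,Y_n)$ solves the integral form of (2), started from $(1,M/n)$, up to martingales of quadratic variation $O(1/n)$. Doob's and Gronwall's inequalities give the first claim.

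There are at most $nM(n+M)^j$ sequences $e_0,\dots,e_j$ of distinct successive neighbors. The first $j$ marks are decreasing and at most $Z$ with probability at most $(Z/n)^j/j!$. Given these marks, $e_j$ has on average at most $j+3Z(n+M)/n$ neighbors of mark at most $3Z$.

Only these neighbors can make $e_j$ ambiguous. Each does so for a set of values $z_{e_j}\in[0,Z]$ of length at most $4\Delta Z$. The density of $z_{e_j}$ is at most $1/n$, so $e_j$ is ambiguous with conditional probability $O_{Z,\kappa}((j+1)\Delta/n)$. Summing over sequences and over $j$ gives the second claim. ∎

### F. The Growth of One Entry

Interpolate the logits linearly between epochs, and put
$$p_e(t)=P_e^0e^{u_e(t)-u_e(0)},\qquad q_e(t)=e^{v_e(t)}/n.$$
Both are nondecreasing. The policy $P$ is $p$ normalized by rows, and $Q$ is $q$ normalized by columns. The normalizers are at least one, so $P_e\le p_e$ and $Q_e\le q_e$.

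For $t\in(k-1,k)$ we have $\dot p_e=ap_eQ_e^k$ and $\dot q_e=bq_eP_e^{k-1}$. Each logit rises by at most $b$ per epoch, so
$$e^{-b}\le\frac{\dot p_e}{ap_eQ_e(t)}\le e^b,\qquad e^{-b}\le\frac{\dot q_e}{bq_eP_e(t)}\le e^b. \tag{5}$$

Let $(\bar p,\bar q)(t;\pi)$ solve $\dot{\bar p}=a\bar p\bar q$ and $\dot{\bar q}=b\bar p\bar q$, starting from $(\pi,1/n)$. By comparison it is nondecreasing in $\pi$, and
$$(p_e,q_e)(t)\le(\bar p,\bar q)(e^bt;P_e^0) \tag{6}$$
while the right side exists. Direct differentiation gives
$$\bar p=\pi+\frac{\bar q-1/n}{r},\qquad\frac{d}{dt}\log\frac{\bar q}{\bar p}=b\pi-\frac an. \tag{7}$$
So for $\pi\in[P_*/2,2P_*]$, the function $\bar q$ reaches $1$ at time
$$\tau(\pi)=\frac{\Lambda(\pi)}{b\pi-a/n},\qquad\Lambda(\pi)=\log\frac{n\pi}{\pi+(1-1/n)/r}. \tag{8}$$
Set $\tau_*=\tau(P_*)$, write $\tau_e=\tau(P_e^0)$, and define
$$w=\sigma\tau_*/g,\qquad h=L^{-2/3}\tau_*,\qquad\varepsilon=e^{-L^{1/3}/12}.$$
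Here $w$ is the spread of the times $\tau_e$, and $h=o(w)$ is the precision to which we track them.

**Lemma 5.**

(i) $1\le bP_*\tau_*\le2L$. Also, either $bP_*\tau_*\ge L/2$ or $a\tau_*\ge n^{0.4}$.

(ii) Uniformly on $[P_*/2,2P_*]$, we have $\pi\tau'(\pi)/\tau(\pi)=-1+o(1)$.

(iii) $L/(aw)\to d$.

(iv) For $\pi\in[P_*/2,2P_*]$ and $\xi\in[1/L,1/4]$, we have $\bar q(\tau(\pi)-\xi\tau_*;\pi)\le e^{-\xi L/6}$.

*Proof.* On the stated interval, $a/n=o(b\pi)$, $\log(n\pi/2)\le\Lambda\le L$ and $0\le\pi\Lambda'\le1$. This gives (ii) and the first claim of (i). If $r\ge\sqrt n$, then $\Lambda(P_*)\ge L/2$. Otherwise $a\tau_*\ge1/(rP_*)\ge n^{0.4}$. This completes (i).

For (iii), note that
$$\frac L{aw}=(1+o(1))\frac{L}{\Lambda(P_*)}\cdot\frac r{r_c}.$$
If $d>0$, then $rP_*\ge1/L$, and so $\Lambda(P_*)\sim L$. If $d=0$, use $\Lambda(P_*)\ge L/2$ when $r\ge\sqrt n$, and $Lr/r_c\to0$ otherwise.

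For (iv), equation (7) gives $\dot{\bar q}\ge\bar q\,(bP_*/3+a\bar q)$. Integrating backward from $\bar q=1$ bounds the quantity in (iv) by both $e^{-\xi bP_*\tau_*/3}$ and $1/(\xi a\tau_*)$. Now use (i). ∎

Part (iii) explains the parameter $d$. The planner needs about $L/a$ epochs to raise a probability from $n^{-1+o(1)}$ to order one, and $d$ is this delay in units of $w$.

We now work on the event of Lemma 3. Parts (ii) of Lemmas 3 and 5 show that clean entries satisfy
$$\tau_e=\tau_*+w(\log z_e+o(1)).$$
Let $f$ be an earlier neighbor of a clean entry $e$. Then $\log(z_e/z_f)$ lies in $[\Delta,\log(Z/\Delta)]$ and differs from $d$ by more than $\Delta$. In particular $\tau_f+h\le\tau_e-h$. By Lemma 5(iii), there is a constant $\nu>0$, depending only on $d$ and $\Delta$, such that
$$\begin{aligned}z_f<\theta z_e&\ \Longrightarrow\ a(\tau_e-\tau_f-2h)\ge(1+2\nu)L,\\ z_f\ge\theta z_e&\ \Longrightarrow\ a(\tau_e-\tau_f+2h)\le(1-2\nu)L.\end{aligned} \tag{9}$$
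Only the first case occurs when $d=0$, and only the second when $d=\infty$.

Call an entry $f$ *dormant* at time $t$ if $q_f(t)\le\varepsilon$ and $p_f(t)\le P_f^0+\varepsilon/r$.

**Lemma 6.** Let $e$ be clean. Then $e$ is dormant up to time $\tau_e-h$, and its later neighbors are dormant up to time $\tau_e+h$. Up to the latter time, the sum of $p_f$ over later entries of its row is at most $1+\delta/2$. The same bound holds for the sum of $q_f$ over later entries of its column.

*Proof.* Let $\pi\in[P_*/2,2P_*]$. Since $b\le1/L$, we have $e^b(\tau(\pi)-h)\le\tau(\pi)-h/2$. By (6), (7) and Lemma 5(iv),
$$P_f^0\le\pi\ \Longrightarrow\ f\text{ is dormant up to time }\tau(\pi)-h. \tag{10}$$
For $e$, take $\pi=P_e^0$. For its later neighbors, Lemma 3(ii) allows $\pi=(1-\frac{\sigma\Delta}{2g})P_e^0$. For this value, $\tau(\pi)\ge\tau_e+\Delta w/3\ge\tau_e+2h$.

For the sums, let $\hat t=e^b(\tau_e+h)=\tau_*(1+O(L^{-1/2}))$ and $\psi_f=\bar q(\hat t;P_f^0)-1/n$. Since $r\ge1$, we have $p_f\le P_f^0+\psi_f$ and $q_f\le1/n+\psi_f$. It suffices to show that $\sum\psi_f=o(\delta)$ over the later neighbors. We split them into three groups.

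- Suppose $P_f^0\le L^{-3}P_*$. While $\bar q\le2/n$, its logarithmic growth rate is at most $2bP_*L^{-3}$. Lemma 5(i) then gives $\psi_f=O(L^{-2}/n)$.
- Suppose $L^{-3}P_*<P_f^0\le(1-L^{-1/4})P_*$. Lemma 5(ii) gives $\hat t\le\tau((1-L^{-1/4})P_*)-L^{-1/4}\tau_*/2$, so $\psi_f\le e^{-L^{3/4}/12}$. There are at most $2e^{L^{0.6}}$ such neighbors.
- At most $2e^{L^{0.3}}$ neighbors remain. The argument for (10) gives $\psi_f\le\varepsilon$ for each.

Each group contributes $o(\delta)$. ∎

### G. Learning Follows the Greedy Process

**Lemma 7.** Every clean accepted entry $e$ satisfies the hypotheses of Lemma 1 at epoch $k_e=\lfloor\tau_e+h\rfloor$, with $\gamma=\delta$, $\bar a=a$, $\omega\le\delta$ and $P_e^{k_e}\ge P_*/2$.

*Proof.* We use induction in order of marks. All estimates are uniform, so errors do not accumulate. Assume the claim for clean accepted entries before $e$. We first bound the earlier neighbors $f$ of $e$, all of which are clean.

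**Earlier entries of the row.** Such an $f$ is not row-blocked, since then $e$ would be. So it is column-blocked or accepted.

Suppose $f$ is column-blocked by $f'$. Then $f'$ is clean and accepted, and $f$ is still dormant at epoch $k_{f'}$. By Lemma 1, $u_f$ later gains at most $\sum_{k>k_{f'}}a(1-Q_{f'}^k)\le\delta$. Hence $p_f\le3\varepsilon$ at all times.

Suppose $f$ is accepted. Then $z_f\ge\theta z_e$, so $d>0$ and $r\ge n^{1-o(1)}$. Dormancy gives $p_f(\tau_f-h)\le n^{-1+\nu}$. Since $\dot p_f\le ap_f$, the second line of (9) gives $p_f\le n^{-\nu}$ up to time $\tau_e+h$.

**Earlier entries of the column.** None of these is accepted, so none is column-blocked. Each such $f$ is therefore row-blocked by a clean accepted entry $f'$. In particular $d<\infty$, and hence $rP_*\le1$.

After time $\tau_{f'}+h$, the induction hypothesis gives $\dot p_{f'}\ge(1-\delta)ap_{f'}$. Put $t_1=\tau_f-h$. The first line of (9), applied to $f'$ and $f$, gives $p_{f'}(t_1)\ge n^\nu$.

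The entry $f$ is dormant at $t_1$. As long as $q_f\le2\varepsilon$, equation (5) gives $\dot p_f\le3\varepsilon ap_f$. Therefore, for such $t\ge t_1$,
$$P_f(t)\le\frac{p_f(t)}{p_{f'}(t)}\le2n^{-\nu}\Big(P_*+\frac1r\Big)e^{-a(t-t_1)/2}. \tag{11}$$
By (5), $\log q_f$ gains at most $4e^bn^{-\nu}(rP_*+1)=o(1)$ over this period. So $q_f$ never reaches $2\varepsilon$, and (11) holds for all $t\ge t_1$.

**Growth of $e$.** By Lemma 3, $e$ has at most $2e^{L^{0.3}}$ earlier neighbors. The bounds above show that they add $o(\delta)$ to the sums in Lemma 6. Hence, up to time $\tau_e+h$,
$$P_e\ge\frac{p_e}{1+\delta+p_e},\qquad Q_e\ge\frac{q_e}{1+\delta+q_e}. \tag{12}$$
Combining this with (5),
$$\dot p_e\ge\frac{e^{-b}ap_eq_e}{1+\delta+q_e},\qquad\dot q_e\ge\frac{e^{-b}bp_eq_e}{1+\delta+p_e}.$$

Let $\chi=e^{-b}/(1+3\delta)$. The curve $(\bar p,\bar q)(\chi t;P_e^0)$ satisfies the reverse inequalities until $\bar q$ reaches $\delta$, because $\bar p\le2\delta$ until then. It reaches $\bar q=\delta$ before time $\tau_e/\chi\le\tau_e+h/2$. By comparison and (7), from time $\tau_e+h/2$ onward,
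$$q_e\ge\delta,\qquad p_e\ge p^\circ:=P_e^0+\frac{\delta}{2r}.$$

Since $p^\circ\le\delta$, equation (12) gives $P_e\ge(1-2\delta)p^\circ$ on $[\tau_e+h/2,k_e]$. This interval has length at least $h/3$, because $h\to\infty$. Over it, $\log q_e$ gains at least
$$\frac{bp^\circ h}4\ge\frac{(bP_*+a\delta)h}{8}\ge\frac{L^{1/3}}{16}.$$
The last step holds in both cases of Lemma 5(i).

**The locking conditions.** At epoch $k_e$ we now have
$$\omega\le\frac{1+\delta}{q_e}\le2Le^{-L^{1/3}/16}\le\frac{\delta^3}{32},\qquad P_e\ge\max\Big\{\frac{P_*}2,\frac\delta{4r}\Big\}.$$
Hence $a\omega\le b\delta^2P_e/8$.

A later entry $f$ of the column is dormant. Lemma 3(ii) and $\delta=o(1/g)$ then give $P_f\le P_f^0+\varepsilon/r\le(1-3\delta)p^\circ$. An earlier entry has $P_f\le p^\circ/2$ by (11). In both cases $P_f\le(1-\delta)P_e$. ∎

*Proof of Theorem 1.* **Final value.** By Lemmas 7 and 1, all clean accepted entries lock. Write $X=X_n(Z)$ and $Y=Y_n(Z)$. There are at least $M-nY-nU_n$ such entries. They occupy between $n(1-X-U_n)$ and $n(1-X)$ rows. Lemma 2 and $J_\infty\le1$ give
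$$1-X-U_n\le J_\infty\le1-X+\min\{X,Y\}+U_n.$$
Use Lemma 4, letting $n\to\infty$, then $\Delta\to0$, then $Z\to\infty$. By (3), $\min\{x(Z),y(Z)\}\to0$. Hence $J_\infty\to\Phi(\kappa,d)$ in probability.

**Before $\tau_*$.** By Lemma 3(ii) and (10), every entry of mark at least $\Delta$ is dormant at time $(1-\zeta)\tau_*$. These entries contribute at most $\varepsilon$ to $J$. The expected number of other entries is at most $M\Delta$, and each contributes at most $1/n$. Let $\Delta\to0$.

**After $\tau_*$.** Let $d<\infty$, so that $L/a=O(w)=o(\tau_*)$. Put $k_1=\lceil(1+\zeta/2)\tau_*\rceil$ and $k_2=\lceil(1+\zeta)\tau_*\rceil$. Each clean accepted entry has $P_e^k\ge1/n$ and $Q_e^k\ge1-\delta$ for $k\ge k_1$. By (4), the payoff $R_s^k$ of its row averages $1-o(1)$ over $k_1<k\le k_2$. Since $J_k$ is nondecreasing, $J_{k_2}\ge1-X-U_n-o(1)$. Together with $J_{k_2}\le J_\infty$, this completes the proof. ∎

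**Remark 3 (Choosing $N_f$).** Separation has a real benefit. With $r=1$, learning takes $\tau_*=n^{1-o(1)}/a$ strategic updates. With $0<d<\infty$, Lemma 5(iii) gives $\tau_*\sim\sqrt2L^{3/2}/(\sigma da)$. No tactical speed reaches a fixed positive value in fewer than $(1-o(1))L/a$ updates, because with high probability
$$J_k\le(M/n)\,e^{ak}\max_eP_e^0=e^{ak}n^{-1+o(1)}.$$
So for $\kappa>1$, the choice
$$N_f\sim2\log\kappa\cdot r_c\cdot\frac{\lambda N\eta^{\rm str}}{\eta^{\rm tac}}$$
is asymptotically the largest that loses no value. It is also within a factor $O(\sqrt{\log n})$ of the fewest strategic updates possible at that strategic step size.

**Remark 4 (Scope).** The results concern exact exponentiated gradients. They make no claim about sampled gradients, Euclidean steps on softmax logits, or the DQN implementation in [1]. Theorem 3 holds the schedule's constants fixed as $n$ grows, and it does not contradict the stationarity theorem of [1]. Our error terms decay slowly, so the threshold formula is asymptotic and may be inaccurate at moderate $n$.

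## VI. CONCLUSION

When the meaning of guidance is learned, the separation of timescales determines how good the final policy is. The planner's reaction time acts as a delay in a greedy assignment of symbols to tasks, and symbols assigned redundantly during that delay are never recovered. With a scaled delay $d$, full success requires an alphabet larger than the task set by exactly the factor $e^{d/2}$. Up to this threshold, extra tactical steps reduce the number of strategic updates at no asymptotic cost in value. Beyond it, a constant fraction of the reward is lost at every training horizon.

## REFERENCES

[1] D. Wang, J. Xu, Y. Zhang, and W. Ren, "CHMAS: A coupled hierarchical framework for multi-agent reinforcement learning," arXiv:2607.19555, 2026.

[2] V. S. Borkar, "Stochastic approximation with two time scales," *Systems & Control Letters*, vol. 29, 1997.

[3] D. Lewis, *Convention*. Harvard University Press, 1969.

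[4] C. Pawlowitsch, "Why evolution does not always lead to an optimal signaling system," *Games and Economic Behavior*, vol. 63, 2008.

[5] S. M. Huttegger, B. Skyrms, R. Smead, and K. J. S. Zollman, "Evolutionary dynamics of Lewis signaling games: Signaling systems vs. partial pooling," *Synthese*, vol. 172, 2010.

[6] Y. Hu, B. Skyrms, and P. Tarrès, "Reinforcement learning in signaling game," arXiv:1103.5818, 2011.

[7] R. Sahitaj, A. Tsikiridis, and M. Bichler, "On the convergence of first-order methods in signaling games," arXiv:2611.10619, 2026.

[8] C. Brusse and J. Bruner, "Responsiveness and robustness in the David Lewis signaling game," *Philosophy of Science*, vol. 84, 2017.

[9] M. Rita, F. Strub, J.-B. Grill, O. Pietquin, and E. Dupoux, "On the role of population heterogeneity in emergent communication," arXiv:2204.12982, 2022.

[10] D. Yarotsky, E. Golikov, and Y. Gusev, "Vanishing initialization turns diagonal tensor gradient flow into greedy matching," arXiv:2611.29484, 2026.

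[11] N. C. Wormald, "Differential equations for random processes and random graphs," *Annals of Applied Probability*, vol. 5, 1995.

[12] A. Mastin and P. Jaillet, "Greedy online bipartite matching on random graphs," arXiv:1307.2536, 2013.

[13] W. Walter, *Ordinary Differential Equations*. Springer, 1998.

[14] J. Kivinen and M. K. Warmuth, "Exponentiated gradient versus gradient descent for linear predictors," *Information and Computation*, vol. 132, 1997.
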